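\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\operatorname{R}^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Oracle Efficiency in\\ Transductive Online Learning with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiclass transductive online learning with bandit feedback, a direction proposed by \citet{hrss}. With general losses, this is the adversarial contextual bandit problem with known contexts. For $N$ concepts and $k$ labels, a learner that can enumerate the class has regret $O(\sqrt{kT\log N})$. For learners that reach the class only through an empirical risk minimization (ERM) oracle, the best known rate has been $T^{2/3}$ since 2016. We prove that this rate is optimal against adaptive adversaries. When $T^{\Omega(1)}\le\log N\le T/k$, the minimax regret is $\Theta((k\log N)^{1/3}T^{2/3})$. One oracle call per round attains it, and $2^{(\log N)^{1-\delta}}$ calls do no better. A lower bound of $\Omega((\log N)^{1/3}T^{2/3})$ already holds for ordinary classification with three labels, and a lower bound of $T^{2/3-\varepsilon}$ holds for classes of quasi-polynomial size. Thus oracle access and bandit feedback are each compatible with $\sqrt T$ regret, but their combination is not. The proof packs many hidden targets into one small class, so that the learner must pay to keep track of all of them, while only one of them needs to do well.
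\end{abstract}

\tableofcontents

\section{Introduction}

Picture a bookseller who holds the list of the $T$ customers coming in this month, in order of arrival. She recommends one of $k$ titles to each customer and learns only whether that title was the right one. She would like to do nearly as well as the best rule in a family that is far too large to write down. She does have a program that finds the rule best fitting any data set, real or invented. Is that program as useful to her as the list of all the rules?

Her problem is an instance of \emph{transductive online learning with bandit feedback}. A sequence of instances $x_1,\dots,x_T$ is announced in advance. In each round the learner predicts a label and observes the loss of that label only. Its performance is compared with that of the concepts in a class $\C$. \citet{hrss} characterized the full-information version of this problem for arbitrary label spaces, and asked what happens under bandit feedback.

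For finitely many labels, and without limits on computation, one can run the Exp4 algorithm of \citet{exp4} on the restriction of $\C$ to the announced sequence. This requires one weight for each concept. The standard model of an efficient learner instead gives it an ERM oracle for $\C$. We answer the following question.

\begin{center}
\textit{What is the smallest regret that a transductive online learner can guarantee under bandit feedback, if it reaches the concept class only through an ERM oracle?}
\end{center}

\subsection{Bandit Feedback and Oracle Efficiency}

When instances are not announced, an optimization oracle does not suffice for efficient online learning \citep{hk}. \citet{kk} showed that announcing them changes this, and \citet{cs} obtained the optimal $\sqrt T$ rate with full information. An oracle also suffices for $\sqrt T$ regret under bandit feedback, provided that the instances and losses are i.i.d.\ \citep{dudik,agarwal}.

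The combination of bandit feedback and adversarial losses has resisted. \citet{bistro} and \citet{sks} gave oracle-efficient learners with regret of order $T^{3/4}$. \citet{slks} improved this to $O((kT)^{2/3}(\log|\C|)^{1/3})$ when the instances are either known in advance or i.i.d. In the i.i.d.\ case, \citet{bhss} reduced the dependence on $k$ to $k^{1/3}$. This line of work left open whether the $\sqrt T$ rate of Exp4 can be matched. Like the guarantee of Exp4, these $T^{2/3}$ guarantees allow an \emph{adaptive} adversary, whose losses may depend on the learner's earlier predictions. We work in the same model. See Appendix~\ref{app:related} for more details.

\subsection{Main Results and Techniques}

\subsubsection{The Minimax Rate}

Let $\R(T,k,d,Q)$ be the minimax regret over classes of at most $2^d$ concepts with $k$ labels, when losses lie in $[0,1]$ and the learner makes at most $Q$ oracle calls. Let $\R_{01}(T,k,d,Q)$ be the same quantity for classification with the 0-1 loss. Both are defined in Section~\ref{sec:prelim}.

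\begin{theorem}[Minimax rate]\label{thm:main}
For all $\beta,\delta\in(0,1)$ there is a $c_0>0$ such that the following holds for all sufficiently large $T$. If $k\ge2$, $T^{\beta}\le d\le T/k$ and $T\le Q\le 2^{d^{1-\delta}}$, then
\[
c_0\,(kd)^{1/3}\,T^{2/3}\;\le\;\R(T,k,d,Q)\;\le\;5\,(kd)^{1/3}\,T^{2/3}.
\]
If moreover $k\ge 3$, then $\R_{01}(T,k,d,Q)\ge c_0\,d^{1/3}\,T^{2/3}$.
\end{theorem}

Our contribution is the lower bounds. The range of $Q$ is close to the largest possible, because $kT2^d$ calls suffice for regret $O(\sqrt{kdT})$ (Proposition~\ref{prop:compare}). The exponent $2/3$ also persists for much smaller classes.

\begin{corollary}[Small classes]\label{cor:small}
For all $\varepsilon,a>0$ there is an $a'>0$ such that, for all sufficiently large $T$,
\[
\R_{01}\bigl(T,\,3,\,(\log T)^{a'},\,T^{a}\bigr)\;\ge\;T^{2/3-\varepsilon}.
\]
\end{corollary}

In particular, no learner making $\mathrm{poly}(T,k,\log|\C|)$ oracle calls can guarantee regret $\mathrm{poly}(k,\log|\C|)\,T^{2/3-\varepsilon}$. The classes in Corollary~\ref{cor:small} have polylogarithmic Littlestone dimension, and Exp4 learns them with regret $\sqrt T\operatorname{polylog}T$.

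\subsubsection{Techniques}

Ignore $k$ and $d$ for the moment. We split time into about $T^{1/3}$ segments and place about $T^{1/3}$ \emph{targets} in the class. In each segment, each target owns about $T^{1/3}$ rounds. On these it beats a default label by using a secret bit, drawn afresh for each target and segment.

The learner can test a target by leaving the default label on one of its rounds. This costs a constant in expectation, since the bit is unknown. The adversary then removes that target's advantage for the rest of the segment. So in every segment, either the learner pays to test most targets, or a typical target gains about $T^{1/3}$. In both cases the total regret is about $T^{2/3}$.

The difficulty is to keep the secret bits hidden from the oracle. Including every possible sequence of bits would make the class too large. Instead, we add decoys that follow a target up to some time and then continue with patterns from a small fixed family $\F$. The decoys that leave the target early must outscore all the later ones, although the later ones are far more numerous. We achieve this by making the later decoys in a time block differ from one another only on a sparse random set, which the learner does not yet know. Lemma~\ref{lem:dom} shows that $\F$ outscores any such collection, for arbitrary real costs. Nesting the construction multiplies the number of segments at each level, while $\log|\C|$ grows only additively.

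The idea of chaining hard prediction problems while controlling the size of the class is due to \citet{wu}, who used it to prove a lower bound of $\Omega(\sqrt{T\log|\C|})$ mistakes with full information. That is the order Exp4 already achieves. To go beyond it, we make the sparse sets of different targets tile a constant fraction of the rounds, so that many targets share the cost of hiding. We then use the reactive adversary above to charge the learner for each of them. Our proof is self-contained.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$ and $\Y=\{0,\dots,k-1\}$. We write $\log$ for the binary logarithm and $e_y$ for the standard basis vectors of $\mathbb R^{\Y}$. Products of sign vectors are taken coordinatewise. For $w\in\mathbb R^U$ and a vector $h$ defined on a superset of $U$, we write $\ip wh=\sum_{x\in U}w(x)h(x)$.

\subsection{Transductive Online Learning with Bandit Feedback}

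Let $\C\subseteq\Y^{\mathcal X}$. The learner is first shown $x_1,\dots,x_T\in\mathcal X$. In round $t$, the adversary chooses a loss vector $\ell_t\in[0,1]^{\Y}$, possibly at random and as a function of the earlier predictions and losses. Without seeing it, the learner makes a possibly randomized prediction $\hat y_t$, and then observes $\ell_t(\hat y_t)$. Its regret is
\[
\max_{c\in\C}\;\E\Bigl[\sum_{t=1}^T \ell_t(\hat y_t)-\ell_t(c(x_t))\Bigr].
\]
Moving the maximum inside the expectation can only increase this quantity, so our lower bounds cover that definition as well. In \emph{classification}, the adversary chooses a label $y_t$, and $\ell_t(y)=\mathbf 1\{y\ne y_t\}$.

\subsection{Oracle Access}

A \emph{query} is a table of costs $W=(W_1,\dots,W_T)$ with $W_t\in\mathbb R^{\Y}$. The \emph{ERM oracle} returns the whole vector $(c(x_1),\dots,c(x_T))$ for a concept $c\in\C$ minimizing $\sum_tW_t(c(x_t))$. Among several minimizers it returns the lexicographically first. Costs may be negative and of any size and precision. The oracle can therefore simulate weighted ERM, value oracles and consistency oracles.

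The learner knows $T$, $k$, $d$ and the instances, but is not given $\C$. It makes at most $Q$ oracle calls, whatever answers it receives, and its computation is otherwise unrestricted. The adversary does not see the queries. We let $\R(T,k,d,Q)$ be the infimum, over such learners, of the worst-case regret over classes with $|\C|\le2^d$, instance sequences and adversaries. We define $\R_{01}(T,k,d,Q)$ by restricting the adversary to classification. Clearly $\R_{01}\le\R$.

\section{Minimax Rates under Oracle Access}

We first state both bounds with explicit parameters.

\begin{theorem}[Regret bound]\label{thm:param}
Let $k\ge2$.
\begin{itemize}
\item[(i)] If $1\le d\le T/k$, then $\R(T,k,d,T)\le5(kd)^{1/3}T^{2/3}$.
\item[(ii)] Let $r,b,m,G$ be positive integers, let $Q\geq 1$, and put
\[
q=2^{13}br,\qquad P=Gq^r,\qquad M=mb^{r+1},\qquad n=2P(2q-1)^r .
\]
Suppose that
\begin{equation}\label{eq:cond}
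T\ge Mn,\qquad d\ge12mbr,\qquad m\ge32\ln(120\,Q\,T^3).
\end{equation}
If $G=k-1$, then $\R(T,k,d,Q)\ge MP/40$. If $G=1$ and $k\ge3$, then $\R_{01}(T,k,d,Q)\ge MP/40$.
\end{itemize}
\end{theorem}

Here $P$ will be the number of targets, $M$ the number of segments, and $n$ the length of a segment. Writing $A=2^{14}r$, we have $n\le G(2q)^{2r}=G(Ab)^{2r}$. Hence
\begin{equation}\label{eq:sizes}
Mn\le G\,(mb)\,A^{2r}b^{3r}\qquad\text{and}\qquad MP\ge G\,(mb)\,b^{2r}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is part (i). For the lower bounds, take $G=k-1$ for general losses and $G=1$ for classification. Set
\[
r=\Bigl\lceil\frac1{\beta\delta}\Bigr\rceil,\qquad \rho=\Bigl(\frac T{Gd}\Bigr)^{1/(3r)},\qquad b=\lfloor\rho\rfloor,\qquad m=\Bigl\lfloor\frac d{A^{2r}b}\Bigr\rfloor .
\]
Then $1\le b\le T^{\beta\delta/3}\le d^{\delta/3}$. By \eqref{eq:sizes}, $Mn\le Gd\rho^{3r}=T$, and clearly $12mbr\le d$. Also $m\ge d^{1-\delta/3}/A^{2r}-1$, whereas $\ln(120QT^3)=O(d^{1-\delta})$. So \eqref{eq:cond} holds for large $T$. Finally,
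\[
MP\ge G\cdot\frac d{2A^{2r}}\cdot\Bigl(\frac\rho2\Bigr)^{2r}=\frac{(Gd)^{1/3}T^{2/3}}{2(2A)^{2r}},
\]
and the denominator depends only on $\beta$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Fix $u>0$ with $2/(3+5/u)>2/3-\varepsilon$. Take $G=1$ and
\[
m=\lceil32\ln(120T^{a+3})\rceil,\qquad b=\lceil(\log T)^u\rceil,\qquad r=\Bigl\lfloor\frac{\log T}{(3+5/u)\log b}\Bigr\rfloor .
\]
For large $T$ we have $A\le(\log T)^2\le b^{2/u}$. So \eqref{eq:sizes} gives $Mn\le mb\,T^{(3+4/u)/(3+5/u)}\le T$ and $MP\ge T^{2/(3+5/u)}/b^2\ge40\,T^{2/3-\varepsilon}$. Since $12mbr\le(\log T)^{u+3}$ for large $T$, we may take $a'=u+3$.
\end{proof}

It remains to prove Theorem~\ref{thm:param}.

\subsection{Proof of Upperbound $5(kd)^{1/3}T^{2/3}$}\label{sec:upper}

This is a short transductive version of the random playout arguments of \citet{slks} and \citet{bhss}. We include it for completeness.

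Let $B=2k\,(T/(kd))^{1/3}$, so that $B\ge2k$ and $dB\le2T$. Let $Z_1,\dots,Z_T$ be independent. Each takes each of the $2k$ values $\pm Be_y$ with probability $1/B$, and is $0$ otherwise.

In round $t$, the learner draws $Z_{t+1},\dots,Z_T$ afresh and queries
\[(\hat\ell_1,\dots,\hat\ell_{t-1},0,Z_{t+1},\dots,Z_T).\]
Let $a_t$ be the label that the answer gives to $x_t$. With probability $1-k/B$, the learner predicts $a_t$ and sets $\hat\ell_t=0$. Otherwise it predicts a uniform label $y$, and sets $\hat\ell_t=Be_y$ with probability $\ell_t(y)$ and $\hat\ell_t=0$ with the remaining probability. Thus $\hat\ell_t=Be_y$ with probability $\ell_t(y)/B$, independently of the fresh draw, and $\hat\ell_t$ is unbiased.

Fix the past, $\ell_t$ and the fresh draw. Let $V(v)$ be the optimal value of the query when its $t$-th entry is replaced by $v$. Let $\theta\in[0,\infty]$ be the amount by which the best concept with $c(x_t)\ne a_t$ exceeds $V(0)$, and put $\tau=\min\{1,\theta/B\}$. Then $V(Be_{a_t})=V(0)+B\tau$ and $V(-Be_{a_t})=V(0)-B$. For $y\ne a_t$, we have $V(Be_y)=V(0)$ and $V(-Be_y)\le V(0)$. Therefore
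\[
\E V(\hat\ell_t)-\E V(Z_t)\;\ge\;\ell_t(a_t)\,\tau+(1-\tau)\;\ge\;\ell_t(a_t).
\]
After taking expectations, the left side telescopes over $t$. By unbiasedness, every $c\in\C$ satisfies
\[
\E\sum_t\bigl(\ell_t(a_t)-\ell_t(c(x_t))\bigr)\le\E\max_{c'\in\C}\Bigl(-\sum_tZ_t(c'(x_t))\Bigr).
\]
Let $\eta=\sqrt{d/(BT)}$, so that $\eta B\le\sqrt2$. Then $\E e^{-\eta Z_t(y)}=1+\frac2B(\cosh(\eta B)-1)\le e^{2\eta^2B}$. The usual maximal inequality now gives
\begin{equation}\label{eq:ftpl}
\E\sum_t\bigl(\ell_t(a_t)-\ell_t(c(x_t))\bigr)\le\frac d\eta+2\eta BT=3\sqrt{dBT}.
\end{equation}
Exploration adds at most $kT/B$. The total is $(3\sqrt2+\frac12)(kd)^{1/3}T^{2/3}\le 5(kd)^{1/3}T^{2/3}$. \qed

\subsection{Proof of Lowerbound $MP/40$}

We use the following lemma, which is proved in Section~\ref{sec:dom}. Note that the number $N$ of random vectors may be far larger than $|\F|$.

\begin{lemma}[Domination]\label{lem:dom}
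Suppose $(T+1)^2\le2^m$. There is a set $\F\subseteq\{\pm1\}^T$ with $|\F|\le2^{9m}$ that has the following property.

Fix $U\subseteq[T]$, $w\in\mathbb R^U$, $\mu\in\{\pm1\}^U$ and $0<p\le1/32$. Let $U'$ contain each element of $U$ independently with probability $p$. Let $h_1,\dots,h_N$ be random vectors in $\{\pm1\}^U$, with $\ln N\le m/(1024p)$, such that
\begin{itemize}
\item[(i)] $h_1,\dots,h_N$ coincide on $U\setminus U'$, and
\item[(ii)] conditionally on $U'$, each $h_i$ is uniform on $\{\pm1\}^U$.
\end{itemize}
Then, with probability at least $1-3e^{-m/32}$,
\[
\max_{i\in[N]}\ip w{h_i}\le\max_{f\in\F}\ip w{f\mu}.
\]
\end{lemma}

Condition \eqref{eq:cond} implies $(T+1)^2\le2^m$, so we may fix such an $\F$. Fix also a learner. We construct a random class and a random adversary, and show that the average regret is large.

\paragraph{Blocks and segments.}
Let $\mathcal X=[T]$ and $x_t=t$, so that instances and rounds are identified. The \emph{block} of depth $0$ is $[Mn]$. Each block of depth $j<r$ is split into $b$ equal intervals, its children, which are blocks of depth $j+1$. The blocks of depth $r$ are \emph{leaves}, and are ordered from left to right. Each leaf is split into $mb$ \emph{segments} of length $n$, giving $M$ segments in all.

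A block is \emph{pending} for a leaf $L$ if it lies to the right of $L$ and its parent contains $L$. There are at most $br$ such blocks, and they partition the part of $[Mn]$ to the right of $L$.

\paragraph{Targets.}
A \emph{target} is a pair $\alpha=(z,g)\in[q]^r\times[G]$, so there are $P$ targets. Draw the following \emph{data} independently and uniformly:
\begin{itemize}
\item a symbol $\kappa_j(x)\in[2q-1]$ and a mask $\mu_j(x)\in\{\pm1\}$, for each $x\in[Mn]$ and $j\in[r]$;
\item a secret $\sigma(\alpha,S)\in\{\pm1\}$, for each target $\alpha$ and segment $S$.
\end{itemize}
Put $\mu_0\equiv1$. For a target $\alpha=(z,g)$, define
\[
U^\alpha_j=\{x\in[Mn]:\kappa_i(x)=z_i\text{ for all }i\le j\},
\]
so that $[Mn]=U^\alpha_0\supseteq U^\alpha_1\supseteq\dots\supseteq U^\alpha_r$. Define a sign vector $h_\alpha$ on $[Mn]$ by
\[
h_\alpha(x)=\begin{cases}
+1&\text{if }x\in U^\alpha_{j-1}\setminus U^\alpha_j\text{ and }\kappa_j(x)>q,\\
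-1&\text{if }x\in U^\alpha_{j-1}\setminus U^\alpha_j\text{ and }\kappa_j(x)\le q,\\
\sigma(\alpha,S)\,\mu_r(x)&\text{if }x\in U^\alpha_r\text{ and $S$ is the segment containing }x.
\end{cases}
\]
Exactly half of the $2q-2$ symbols other than $z_j$ exceed $q$. So the first two cases are equally likely.

\paragraph{The concept class.}
For a target $\alpha$ and a leaf $L$, let $\Hc_{\alpha,L}$ be the set of sign vectors obtained from $h_\alpha$ by doing both of the following.
\begin{itemize}
\item[(a)] For each segment $S\subseteq L$, choose a sign $\epsilon_S$ and overwrite the entries on $S\cap U^\alpha_r$ with $\epsilon_S\,\mu_r$.
\item[(b)] For each block $I$ pending for $L$, say of depth $j$, choose $f_I\in\F$ and overwrite the entries on $I\cap U^\alpha_{j-1}$ with $f_I\,\mu_{j-1}$.
\end{itemize}
For $\alpha=(z,g)$, a vector $h\in\Hc_{\alpha,L}$ defines the concept that outputs $g$ where $h=+1$, and outputs $0$ on the rest of $[T]$. Let $\C_L$ consist of the concepts defined by $\Hc_{\alpha,L'}$, over all targets $\alpha$ and all leaves $L'\le L$. Let $\C$ be this class for the last leaf.

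Taking the last leaf and $\epsilon_S=\sigma(\alpha,S)$ shows that the concept $c_\alpha$ defined by $h_\alpha$ belongs to $\C$. For a fixed target, the number of choices of $(L,(\epsilon_S),(f_I))$ is at most
\begin{equation}\label{eq:count}
b^r\cdot2^{mb}\cdot2^{9mbr}\le2^{11mbr}.
\end{equation}
Since $P\le T\le2^m$, we get $|\C|\le2^{12mbr}\le2^d$.

We say that $\kappa_j(x)$ and $\mu_j(x)$ are \emph{visible at $L$} if the block of depth $j$ containing $x$ either contains $L$ or lies to its left. A secret $\sigma(\alpha,S)$ is visible at $L$ if $S$ lies to the left of $L$. Then
\begin{equation}\label{eq:visible}
\C_L\text{ is determined by the data visible at }L.
\end{equation}
Indeed, all data to the left of $L$ are visible. On $L$ itself, the symbols and masks are visible, and (a) overwrites every entry that depends on a secret. On a pending block of depth $j$, the vectors in $\Hc_{\alpha,L}$ depend only on $\kappa_1,\dots,\kappa_{j-1}$ and $\mu_{j-1}$, which are visible. Finally, data visible at an earlier leaf remain visible at $L$.

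\paragraph{The adversary.}
A round $x\le Mn$ is \emph{live} if $\kappa_j(x)\le q$ for every $j$. Its \emph{color} is then $(\kappa_1(x),\dots,\kappa_r(x))$. A round $x$ in a segment $S$ is \emph{good} for $\alpha=(z,g)$ if it is live, has color $z$, and satisfies $\sigma(\alpha,S)\mu_r(x)=+1$. On a live round, $c_\alpha$ outputs $g$ if the round is good for $\alpha$, and $0$ otherwise.

In a live round of color $z$, the label $g\in[G]$ \emph{probes} the target $(z,g)$. In classification, where $G=1$, we say that the label $2$ also probes $(z,1)$. All targets are \emph{active} at the start of each segment. Once the learner predicts a label that probes a target, that target is inactive from the next round until the end of the segment. The losses are as follows.
\begin{itemize}
\item \emph{General losses.} If $g$ probes an active target $\alpha$, its loss is $2/5$ when the round is good for $\alpha$, and $1$ when it is not. Every other loss is $3/5$.
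\item \emph{Classification.} Suppose the round is live with color $z$, and $(z,1)$ is active. An independent coin makes the true label $0$ with probability $2/5$. Otherwise the true label is $1$ if the round is good for $(z,1)$, and $2$ if it is not. In all other rounds, the true label is uniform on $\{0,1,2\}$.
\end{itemize}

Define the \emph{excess} of a label $y$ in round $x$ as the mean of $\ell_x(y)-\ell_x(0)$, given the data and the earlier play. We may compute regret with excesses in place of losses. In both models:
\begin{itemize}
\item[(E1)] A label that probes an active target $\alpha$ in a segment $S$ has excess $-1/5$ for one value of $\sigma(\alpha,S)$, and $2/5$ for the other. Every other label has nonnegative excess.
\item[(E2)] The label $c_\alpha(x)$ has excess $-1/5$ if $x$ is good for $\alpha$ and $\alpha$ is active. Otherwise it has excess $0$.
\end{itemize}

\paragraph{Regret in an idealized game.}
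We attribute each query to the round of the next prediction. In the \emph{idealized game}, queries made during a leaf $L$ are answered by the ERM oracle for $\C_L$ rather than for $\C$. Queries after round $Mn$ are answered using $\C$. We show that in this game,
\begin{equation}\label{eq:ideal}
\frac1P\sum_\alpha\E\Bigl[\sum_{t=1}^T\ell_t(\hat y_t)-\ell_t(c_\alpha(t))\Bigr]\ge\frac{MP}{20},
\end{equation}
where the expectation includes the data.

Let $E_{\alpha,S}$ be the event that the learner probes $\alpha$ during $S$. Flip $\sigma(\alpha,S)$, keeping all other data and all coins fixed. By \eqref{eq:visible}, the oracle is unchanged until the end of $S$. The feedback is also unchanged until $\alpha$ is first probed in $S$. In classification, this is because whether the true label is $0$ is decided by a coin alone, and labels above $2$ are always wrong.

Hence the flip changes neither the event $E_{\alpha,S}$ nor the time and label of the first probe. By (E1), that probe has average excess $\frac12(-\frac15+\frac25)=\frac1{10}$. So the learner's expected total excess is at least $\frac1{10}\sum_{\alpha,S}\Pr[E_{\alpha,S}]$.

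Let $N_{\alpha,S}$ be the number of rounds of $S$ that are good for $\alpha$. By (E2), the total excess of $c_\alpha$ on $S$ is never positive, and equals $-N_{\alpha,S}/5$ outside $E_{\alpha,S}$. The left side of \eqref{eq:ideal} is therefore at least
\[
\sum_{\alpha,S}\E\Bigl[\frac1{10}\mathbf 1_{E_{\alpha,S}}+\frac{N_{\alpha,S}}{5P}\,(1-\mathbf 1_{E_{\alpha,S}})\Bigr]\;\ge\;\frac1{10}\sum_{\alpha,S}\Pr\Bigl[N_{\alpha,S}\ge\frac P2\Bigr].
\]
The variable $N_{\alpha,S}$ is binomial with mean $\frac n2(2q-1)^{-r}=P\ge8$. By Chebyshev's inequality, each probability is at least $1-4/P\ge1/2$. There are $MP$ terms, which proves \eqref{eq:ideal}.

\paragraph{The true oracle gives the same answers.}
Consider the idealized game, and fix a leaf $L$. Condition on the data visible at $L$, on all secrets, and on all coins of both players. By \eqref{eq:visible}, this determines the play up to the end of $L$, including the queries. The remaining symbols and masks are still independent and uniform.

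Let $W$ be a query made during $L$. We claim that the oracles for $\C_L$ and $\C$ answer it differently with probability at most $3T^2e^{-m/32}$.

Adding $\xi\,yk^{-t}$ to each $W_t(y)$, for a sufficiently small $\xi>0$ depending only on $W$, implements lexicographic tie-breaking. So we may assume that distinct vectors in $\Y^T$ have distinct costs. It is then enough to show that no concept of $\C$ costs less than the best concept of $\C_L$.

Fix a target $\alpha=(z,g)$ and let $w(x)=(W_x(0)-W_x(g))/2$. The concept defined by a sign vector $h$ has cost equal to a constant minus $\ip wh$. Let $I$ be a block of depth $j$ that is pending for $L$, and put
\[
U=I\cap U^\alpha_{j-1},\qquad U'=I\cap U^\alpha_j .
\]
The set $U$ and the mask $\mu_{j-1}$ on $U$ are fixed by our conditioning. The symbols and masks of depth at least $j$ on $I$ are not visible. In particular, $U'$ contains each element of $U$ independently with probability $p=1/(2q-1)$.

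Let $h_1,\dots,h_N$ be the restrictions to $U$ of the members of $\Hc_{\alpha,L'}$, over all leaves $L'\subseteq I$. We index them by the choice of $L'$ and the choices in (a) and (b), so the index set is not random. We verify the hypotheses of Lemma~\ref{lem:dom}.
\begin{itemize}
\item We have $p\le 1/32$, and \eqref{eq:count} gives $\ln N\le8mbr=mq/1024\le m/(1024p)$.
\item Every block pending for $L'$ that meets $I$ is a proper descendant of $I$. So all overwritten entries in $I$ lie in $U'$, and each $h_i$ equals $h_\alpha$ on $U\setminus U'$. This is (i).
\item Fix $i$ and condition on $U'$. The entry $h_i(x)$ depends only on the symbols and masks of $x$, so the entries are independent. To compute $h_i(x)$, one reads $\kappa_j(x),\kappa_{j+1}(x),\dots$ up to some depth $j'\ge j$ that depends only on $i$ and $x$. If a symbol differs from the corresponding coordinate of $z$, the first such symbol determines $h_i(x)$, and the two signs are equally likely. Otherwise $h_i(x)$ is a fixed sign times $\mu_{j'}(x)$, which is uniform. This is (ii).
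\end{itemize}
Thus, except with probability $3e^{-m/32}$, some $f^{\star}_I\in\F$ satisfies
\begin{equation}\label{eq:beat}
\sum_{x\in U}w(x)f^{\star}_I(x)\mu_{j-1}(x)\;\ge\;\max_i\sum_{x\in U}w(x)h_i(x).
\end{equation}
The restriction of $h_\alpha$ to $U$ is one of the $h_i$: take the last leaf of $I$ and the true secrets.

There are at most $P\cdot br\le T^2$ pairs $(\alpha,I)$. Suppose that \eqref{eq:beat} holds for all of them. Given $h\in\Hc_{\alpha,L'}$ with $L'>L$, we construct $h'\in\Hc_{\alpha,L}$ with $\ip w{h'}\ge\ip wh$.

In (a), choose the true secrets. Then $h'=h_\alpha=h$ up to the end of $L$. For each block $I$ pending for $L$, there are two cases.
\begin{itemize}
\item If $I$ lies to the right of $L'$, then its parent contains $L'$. So $I$ is pending for $L'$ too, and we choose the same $f_I$ as $h$ does.
\item Otherwise $I$ contains $L'$ or lies to its left. Then $h$ restricted to $U$ is one of the $h_i$, and $h=h_\alpha$ on $I\setminus U$. We choose $f_I=f^{\star}_I$.
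\end{itemize}
On every pending block, $h'$ contributes at least as much as $h$ to the inner product. This proves the claim.

\paragraph{Completing the proof.}
By the claim, a union bound over the at most $Q$ queries, and \eqref{eq:cond}, the probability that the idealized game ever gives an answer different from the true oracle's is at most
\[
3QT^2e^{-m/32}\le\frac1{40T}.
\]
Run the true and idealized games with the same data and coins. Outside this event they coincide. A difference of cumulative losses lies in $[-T,T]$, so in the true game the left side of \eqref{eq:ideal} is at least $MP/20-1/20\ge MP/40$.

Hence there are a realization of the data and a target $\alpha$ for which the expected regret against $c_\alpha$ is at least $MP/40$. This realization fixes the class and the adversary before the game begins. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}\label{sec:dom}

We take $\F$ to be an $\varepsilon$-net for halfspaces in the sense of \citet{hw}. We then truncate $w$, as in the analysis of Rademacher sums by \citet{ms}.

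\paragraph{Choosing $\F$.}
Affine halfspaces in $\mathbb R^T$ have VC dimension $T+1$. By the Sauer--Shelah--Perles lemma, they cut out at most $2^{(T+1)^2}$ subsets of $\{\pm1\}^T$. A subset of density at least $2^{-8m}$ is missed by $2^{9m}$ independent uniform points with probability at most $\exp(-2^m)\le\exp(-(T+1)^2)$. So some $\F$ of size at most $2^{9m}$ meets every halfspace of density at least $2^{-8m}$.

If $f$ is uniform, then $f\mu$ is uniform on $U$. Thus, for a uniform $\chi\in\{\pm1\}^U$ and any real $s$,
\begin{equation}\label{eq:net}
\Pr[\ip w\chi\ge s]\ge2^{-8m}\quad\Longrightarrow\quad\max_{f\in\F}\ip w{f\mu}\ge s .
\end{equation}

\paragraph{Truncating $w$.}
If $w$ has fewer than $m$ nonzero entries, then \eqref{eq:net} applies with $s=\|w\|_1$, and we are done. Otherwise, by continuity, we can rescale $w$ so that
\[
v(x)=\operatorname{sign}(w(x))\min\{|w(x)|,1\}
\]
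satisfies $\|v\|_2^2=m$. Every sign vector $h$ satisfies $\ip wh\le\|w-v\|_1+\ip vh$. So it suffices to prove that
\begin{align}
&\max_{f\in\F}\ip w{f\mu}\ge\|w-v\|_1+\frac m2,\label{eq:fake}\\
&\Pr\Bigl[\max_i\ip v{h_i}>\frac m2\Bigr]\le3e^{-m/32}.\label{eq:hidden}
\end{align}

\paragraph{Proof of \eqref{eq:fake}.}
Partition the support of $v$ into as few parts $J$ as possible, subject to $\|v_J\|_2^2\le1$. Any two parts have combined squared norm greater than $1$, so there are at most $2m$ parts. A coordinate with $|v(x)|=1$ forms a part by itself.

The variable $\ip{v_J}\chi$ is symmetric, with variance $\|v_J\|_2^2$ and fourth moment at most $3\|v_J\|_2^4$. By the Paley--Zygmund inequality, it is at least $\|v_J\|_2/2$ with probability at least $3/32\ge2^{-4}$. The parts are independent, so this holds for all of them with probability at least $2^{-8m}$.

On that event, $\ip v\chi\ge\frac12\sum_J\|v_J\|_2^2=m/2$. Moreover, $\chi$ agrees in sign with $w$ wherever $|v(x)|=1$, so $\ip{w-v}\chi=\|w-v\|_1$. Now apply \eqref{eq:net}.

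\paragraph{Proof of \eqref{eq:hidden}.}
Call $x\in U'$ \emph{heavy} if $v(x)^2\ge32p$, and \emph{light} otherwise. We split $\ip v{h_i}$ into three sums.

The sum over $U\setminus U'$ is the same for all $i$, by (i). By (ii) and Hoeffding's inequality, it exceeds $m/4$ with probability at most $e^{-m/32}$.

Next, let $Y=\sum_{x\in U'}\min\{1,v(x)^2/(32p)\}$. This is a sum of independent $[0,1]$-valued variables, and its mean is at most $m/32$. Hence
\[
\Pr[Y\ge m/8]\le e^{-m/8}\,\E e^{Y}\le\exp\Bigl(\frac{(e-1)m}{32}-\frac m8\Bigr)\le e^{-m/32}.
\]
Condition on a set $U'$ with $Y<m/8$. It has fewer than $m/8$ heavy coordinates, so these contribute at most $m/8$ for every $i$.

The light coordinates have total squared norm at most $32pY\le4pm$. By (ii), Hoeffding's inequality and a union bound, they contribute more than $m/8$ for some $i$ with probability at most
\[
N\exp\Bigl(-\frac m{512p}\Bigr)\le\exp\Bigl(-\frac m{1024p}\Bigr)\le e^{-m/32}.
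\]
Since $m/4+m/8+m/8=m/2$, this proves \eqref{eq:hidden} and the lemma. \qed

\section{Comparisons to Neighboring Settings}

The rate $T^{2/3}$ arises only when the oracle budget and the feedback are both limited. The following proposition collects known facts in our notation.

\begin{proposition}\label{prop:compare}
Let $1\le d\le T/k$.
\begin{itemize}
\item[(i)] With bandit feedback and $Q\ge kT2^d$ oracle calls, regret $O(\sqrt{kdT})$ is achievable.
\item[(ii)] With $T$ oracle calls, if the whole vector $\ell_t$ is revealed after each round, regret $5\sqrt{kdT}$ is achievable.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), one query decides whether a labeling of $x_1,\dots,x_t$ is realized by $\C$. Testing all $k$ extensions of every realized prefix lists the restriction of $\C$ to the sequence within $kT2^d$ calls. Now run Exp4 \citep{exp4} on that list.

For (ii), run the learner of Section~\ref{sec:upper} with $B=2k$. It can sample $\hat\ell_t$ without exploring, so it always predicts $a_t$, and \eqref{eq:ftpl} gives the bound.
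\end{proof}

\section{Discussion}

We determined the minimax regret of transductive online learning with bandit feedback and an ERM oracle, against adaptive adversaries. The rate $T^{2/3}$ is a property of the problem, and a learner that explores uniformly at random is already optimal.

Three questions remain. First, our adversary reacts to the learner's past predictions, and our class depends on the order of the instances. The proof therefore does not cover oblivious adversaries or i.i.d.\ instances. Is $\sqrt T$ regret achievable with an oracle in either case? Second, our dependence on $k$ is tight for general losses. What is it for classification? Third, our result is an unconditional bound on oracle calls. Under a cryptographic assumption, does it extend to an explicitly given class with a polynomial-time ERM algorithm?

\appendix
\section{Related Work}\label{app:related}

\noindent\textbf{Transductive Online Learning.} The model goes back to \citet{bkm}. \citet{hms} proved that only three mistake rates occur for finite label spaces. \citet{hrss} extended this to all label spaces, using the Level-constrained Littlestone and Branching dimensions. \citet{hs} treat the variant in which the instances are announced but their order is not. These works assume full information and place no limit on computation.

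\medskip
\noindent\textbf{Lower Bounds for Oracle-Based Learners.} \citet{hk} showed that, without advance knowledge of the instances, competing with $N$ experts through an optimization oracle takes time of order $\sqrt N$, up to logarithmic factors. \citet{ahr} proved that, in the transductive setting, a number of weak consistency queries linear in $T$ is necessary. The closest work is that of \citet{wu}. For $N=2^{\lfloor T^\beta\rfloor}$, it shows that a learner making polynomially many ERM queries incurs $\Omega(\sqrt{T\log N})$ mistakes on some realizable transductive instance. By Proposition~\ref{prop:compare}(ii), no full-information argument can give a larger order for a fixed number of labels. To our knowledge, no lower bound exceeding the rate of Exp4 was previously known for oracle-efficient contextual bandits with known contexts.

\end{document}
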